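# An All-or-Nothing Threshold for KL-Regularized Reinforcement Learning with a Misspecified $Q^*$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study KL-regularized episodic reinforcement learning (RL) with resets, assuming only that the optimal action-value function is within $\zeta$ of a known class. For $d$-dimensional linear classes with regularization parameter $\eta$ and polynomially bounded problem parameters, we determine when polynomially many samples suffice. If $\eta\zeta\sqrt d=O(\log d)$, they yield a policy with the optimal suboptimality $(\frac12+o(1))\eta H\zeta^2$, where $H$ is the horizon. If $\eta\zeta\sqrt d=\omega(\log d)$, every polynomial-sample learner can be forced to lose $(1-o(1))H$, even when $\zeta$ is an arbitrarily small inverse polynomial. Beyond the threshold, the sample complexity is $\exp(\widetilde\Theta((\eta\zeta\sqrt d)^{2/3}))$. The upper bound allows stochastic transitions, arbitrarily many actions, and general function classes.

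## 1 Introduction

This paper concerns KL-regularized RL with a function class that contains the optimal action-value function $Q^*$ only approximately. The KL penalty is standard in language-model post-training, and it permits logarithmic regret when the class is closed under Bellman backups (Zhao et al., 2025).

Hong et al. (2026) weaken closure to a *pathwise* condition. Only the backups of the continuation functions generated by their algorithm must lie within $\zeta$ of the class. Those functions depend on the data and on the bonuses, so the condition is not a property of the environment and the class alone.

One backup path depends on no algorithm: $Q_H^*,Q_{H-1}^*,\dots,Q_1^*$. Along it, the condition says that $Q^*$ is within $\zeta$ of the class. For linear classes with $\zeta=0$, this permits efficient learning if the learner can reset to visited states (Foster et al., 2025). Without regularization it does not (Weisz et al., 2021).

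We ask how much misspecification this benefit of regularization can survive. Our contributions are as follows.

- For general classes of bounded eluder dimension, we give an algorithm that evaluates $Q^*$ to any accuracy, including accuracy far below $\zeta$. It also learns a Gibbs policy with suboptimality $\frac12\eta H\zeta^2+\varepsilon$. No dimension factor multiplies $\zeta^2$.

- We construct deterministic MDPs in which a linear function satisfies every soft Bellman equation exactly except the last, where it errs by $\zeta$. The optimal policy earns almost $H$, and efficient learners earn almost nothing.

- For linear classes the two results meet at $\eta\zeta\sqrt d\asymp\log d$. The threshold is the same for every growing, polynomially bounded horizon. Above it, we determine the logarithm of the sample complexity up to a factor $\log^{1/3}d$.

## 2 Related Work

**KL-regularized RL without completeness.** The closest positive result is that of Foster et al. (2025), who use resets and an exactly linear regularized $Q^*$. They also control computation, which we do not. Van der Laan and Kallus (2025) study soft fitted Q-iteration without completeness by reweighting the data. Rohatgi et al. (2025), following Sinclair and Jerrum (1989), correct a *given* approximate value function in deterministic autoregressive generation. Here the function must be learned, and transitions are stochastic.

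**Realizability and misspecification without regularization.** Du et al. (2020a) and Lattimore et al. (2020) use nearly orthogonal vectors to show that errors can be amplified by about $\sqrt d$. Du et al. (2020b) show that, in deterministic systems, an optimal policy can be found efficiently when $\zeta\sqrt d$ is below the optimality gap, up to logarithmic factors. In our results $1/\eta$ replaces the gap. Mhammedi et al. (2024) combine resets with coverability, which we do not assume.

**Techniques.** Our lower bound adapts the hidden-action recursion of Weisz et al. (2021), adding a fixed-point step that enforces the soft Bellman equations. The upper bound uses halving (Littlestone, 1988), coupling with a virtual algorithm (Yin et al., 2022), $\lambda$-policy iteration (Bertsekas and Ioffe, 1996), and nested simulation (Kearns et al., 2002; Grill et al., 2019). Its recursive search resembles that of Mhammedi et al. (2024). The tensor-power argument in Lemma B.6 follows Barvinok (2014).

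## 3 Preliminaries

Consider an episodic MDP with horizon $H$, finite state and action sets of arbitrary size, and observed rewards in $[0,1]$ with means $r$. The reference policy $\pi_{\rm ref}$ is known. Each state carries its stage, and a *point* is a pair $x=(s,a)$. Stage $H+1$ consists of one terminal point. A *score* is a function on points that vanishes at the terminal point.

For a score $g$, define

$$V(g;s)=\eta^{-1}\log\mathbb E_{a\sim\pi_{\rm ref}(\cdot|s)}e^{\eta g(s,a)},\qquad \pi_g(a|s)\propto\pi_{\rm ref}(a|s)e^{\eta g(s,a)},$$

$$\mathcal Tg(x)=r(x)+\mathbb E_{s'\sim\mathbb P(\cdot|x)}V(g;s'),\qquad \rho_g=\mathcal Tg-g.$$

Let $P_g$ be the Markov operator that moves from $x$ to $(s',a')$, where $s'\sim\mathbb P(\cdot|x)$ and $a'\sim\pi_g(\cdot|s')$.

**Learning objective.** Let
$$J(\pi)=\mathbb E^\pi\sum_{h=1}^H\Big[r(s_h,a_h)-\eta^{-1}\mathrm{KL}\big(\pi(\cdot|s_h)\,\|\,\pi_{\rm ref}(\cdot|s_h)\big)\Big].$$
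The following facts are standard (see Hong et al., 2026). The operator $\mathcal T$ is nonexpansive in the sup norm. Its fixed point $Q^*$ takes values in $[0,H]$, and $\pi^*=\pi_{Q^*}$ maximizes $J$. Moreover,

$$J(\pi^*)-J(\pi)=\eta^{-1}\,\mathbb E^\pi\sum_{h=1}^H\mathrm{KL}\big(\pi(\cdot|s_h)\,\|\,\pi^*(\cdot|s_h)\big).\tag{1}$$

The learner has a *local simulator*. One call either draws an initial state, or draws a reward and next state for any action at a previously seen state. We count only these calls.

The learner is given finite classes $\mathcal R_1,\dots,\mathcal R_H$ with values in $[-B,B]$, where $B\ge H$.

**Assumption 3.1 (Misspecification on the optimal path).** For a known $\zeta>0$ and every $h$, some $f_h^\dagger\in\mathcal R_h$ satisfies $\|f_h^\dagger-Q_h^*\|_\infty\le\zeta$.

In the *linear case*, the learner instead knows features $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|_2\le1$, and $f_h^\dagger=\langle\phi,\theta_h\rangle$ for some $\|\theta_h\|_2\le B$.

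## 4 Algorithms

**Definition 4.1 (Two-scale eluder dimension).** For $\Delta>0$, let $\dim_h(\Delta)$ be the largest length of a sequence of stage-$h$ points $x_1,x_2,\dots$ such that, for each $i$, some $f,f'\in\mathcal R_h$ satisfy

$$|f(x_j)-f'(x_j)|\le4\zeta\ \text{ for all }j<i,\qquad |f(x_i)-f'(x_i)|>\Delta.$$

This is a variant of the dimension of Russo and Van Roy (2013). If the complexity used by Hong et al. satisfies $d(\mathcal R_h,\zeta^2,m)<m$, then $\dim_h(4\zeta\sqrt m)<m$. Indeed, every term of their sum would equal one on such a sequence of length $m$.

Assume $\eta\zeta\le1/100$. Fix $\Delta>0$, $\varepsilon\in(0,\zeta]$ and $\delta\in(0,1)$, and put

$$\Gamma=1+\sum_{h=1}^H\big(\dim_h(\Delta)+\log_2|\mathcal R_h|\big),\qquad \Lambda=\log\frac{(1+\eta)B\log(3\Gamma/\delta)}{\eta\varepsilon}.$$

**Normalization.** In the algorithms we multiply all rewards and scores by $\eta$, which makes the regularization parameter one. Theorems are stated in the original units. Set

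$$z=\eta\zeta,\quad \xi=\frac{\eta\varepsilon}{H},\quad \alpha=\frac{\xi}{8H},\quad \kappa=1+\eta\Delta,\quad \beta_k=(9z)^k,\quad n=\lceil e^{C(\Lambda+\kappa)}\rceil,$$

where $C$ is a large absolute constant. Let $K$ be the least integer with $H\beta_K/z\le\alpha/4$. Since $9z\le\sqrt z$ and $\Lambda\ge\log(1/z)$, we have $K=O(\Lambda/\log(1/z))$.

**Version spaces.** To *record* a label $(x,y)$ at stage $h$ is to delete every $f\in\mathcal R_h$ with $|f(x)-y|>z+\xi$. The prediction $\widehat Q(x)$ is a median of the surviving values $f(x)$. A point is *uncertain* if two survivors differ there by more than $\eta\Delta$. A state is uncertain if one of its points is.

### 4.1 Checking one value: `Probe`

Fix a score $u$, used as a proposal. Suppose a randomized routine $\bar g$ returns values within $3\kappa$ of $u$. It defines the following routines, in which every call uses fresh randomness.

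- $\bar V(s)$ is $V(u;s)$ plus the logarithm of the average of $e^{\bar g(s,a)-u(s,a)}$ over $n$ draws $a\sim\pi_u(\cdot|s)$. It is zero at the terminal stage.
- $\bar{\mathcal T}(x)$ is the average of the reward plus $\bar V(s')$ over $n$ simulator calls at $x$. Put $\bar\rho(x)=\bar{\mathcal T}(x)-\bar g(x)$.
- A *rollout* from a point $x_h$ generates $x_{h+1},\dots,x_H$. States come from the simulator. Actions are proposed from $\pi_u$ and accepted with probability $e^{\bar g(s,a)-u(s,a)-3\kappa}$. If $n$ proposals are rejected, the last one is used.

> **Algorithm 1: `Test`$(x;u,f)$**
>
> 1. Let $\bar g_0$ return the value of the score $f$.
> 2. For $k<K$, define $\bar g_{k+1}$ recursively. On input $x_h$, use the routines built from $\bar g_k$ to average
> $$\bar g_k(x_h)+\sum_{j=h}^H(1+\beta_k)^{-(j-h+1)}\bar\rho(x_j)$$
> over $n$ independent rollouts. Clip the result to $[u(x_h)-3\kappa,\,u(x_h)+3\kappa]$.
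> 3. With the routines built from $\bar g_K$, draw $n$ rollouts from $x$. Compute $\bar\rho$ at each of their points after $x$.
> 4. Fail if some $|\bar\rho|$ exceeds $\alpha$. Otherwise return $\bar{\mathcal T}(x)$.

`Probe`$(x)$ runs `Test`$(x;\widehat Q,\widehat Q)$ and returns either a number or a *blame set*. If the simulator produces an uncertain state, `Probe` stops and blames one uncertain point at that state. If `Test` fails, `Probe` blames all points at which $\bar g_0$ was called.

Every blamed point lies at a strictly later stage than $x$. A probe at stage $H$ always returns a number.

### 4.2 Finding errors: `Label` and `Learn`

> **Algorithm 2: `Label`$(x)$**
>
> 1. Call `Probe`$(x)$. If it returns a number $y$, record $(x,y)$ and return $y$. Otherwise let $S$ be its blame set.
> 2. Probe the points of $S$. As soon as one returns a blame set, replace $S$ by that set and restart this step.
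> 3. Once every point of $S$ has returned a number, record these labels and go to step 1.

> **Algorithm 3: `Learn`**
>
> 1. Freeze $F=\widehat Q$ and the current set of uncertain points. Draw $n$ episodes from $\pi_F$.
> 2. Call `Label` on every visited point, and on one uncertain point at each visited uncertain state.
> 3. If no visited state was uncertain, and all labels of visited points are within $z+\xi$ of $F$, return $\pi_F$. Otherwise go to step 1.

## 5 Analysis

### 5.1 Upper Bound

**Theorem 5.1 (Learning without completeness).** Suppose Assumption 3.1 holds with $\eta\zeta\le1/100$. With probability at least $1-\delta$, `Learn` makes at most

$$\Gamma\cdot\exp\!\left(O\!\left(\frac{\Lambda\,(\Lambda+\eta\Delta)}{\log(1/(\eta\zeta))}\right)\right)\tag{2}$$

simulator calls and returns a policy $\widehat\pi$ with

$$J(\pi^*)-J(\widehat\pi)\le\tfrac12\eta H\zeta^2+\varepsilon.$$

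With the same probability and budget, `Label`$(x)$ returns $Q^*(x)$ to within $\varepsilon$ at any given accessible point $x$.

**Proof sketch.** The argument uses two levels of accuracy. On states that are not uncertain, $\widehat Q$ is accurate to about $\Delta$. This coarse bound makes `Probe` sound, because trajectories of probability $q$ can hide only $qe^{O(\kappa)}$ of normalized value.

For `Probe` to succeed, accuracy $3\zeta$ at the points it reads is enough. The learner never has to certify this finer accuracy. A failure shows that the blame set contains an error, and `Label` descends until it can label an entire blame set.

The descent follows one path of length at most $H$, so its cost is not exponential in $H$. Each descent halves a version space or extends an eluder sequence. Since every label is checked separately, label errors do not accumulate across stages.

**Remark 5.2 (The constant $\frac12$ is optimal).** Let states be drawn uniformly from a very large set at every stage. Give the two actions rewards $\frac12\pm\zeta$, in an independent random order at each state, and use a uniform reference policy. Each $Q_h^*$ is within $\zeta$ of a constant. At a state unseen in training, any policy loses on average at least $\eta^{-1}\log\cosh(\eta\zeta)$, which is $(\frac12-o(1))\eta\zeta^2$ as $\eta\zeta\to0$.

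### 5.2 Lower Bound

**Theorem 5.3 (Loss of almost all value).** Let $v_1,\dots,v_N\in\mathbb R^{d-1}$ be unit vectors with $|\langle v_a,v_b\rangle|\le\mu$ for $a\ne b$, where $N\ge3$ and $0<\mu\le1/12$. Suppose

$$\eta\ge4\log N,\qquad \eta\zeta\ge4\mu\log N,\qquad H\ge H_0:=\left\lceil\frac{\log\eta}{\log(1/(6\mu))}\right\rceil.$$

There are $N$ MDPs with common deterministic transitions, common features and a uniform reference policy on $N$ actions, such that:

1. Each satisfies the linear case of Assumption 3.1 with $B=2H$.
2. In each, $J(\pi^*)\ge(H-H_0)(1-2\mu-2\eta^{-1}\log N)$.
3. Every learner making at most $T$ calls has $\mathbb E\max\{J(\widehat\pi),0\}\le H(T+1)/N$ in one of them.

**Proof sketch.** Only one hidden action $b$ is ever rewarded. Linearity forces the value of another action $a$ to contain a term proportional to $\langle v_a,v_b\rangle$. We realize this term by adjusting the reward of $b$ at the next state, where the learner cannot see it.

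The reward scale can shrink by a factor $6\mu$ per stage until it reaches $4\eta^{-1}\log N$, a constant multiple of the KL cost of selecting $b$. The last linear term is then at most $\zeta$ and is dropped.

### 5.3 The Threshold

**Corollary 5.4 (All or nothing).** Fix $p,\gamma>0$, and consider the linear case as $d,H\to\infty$. Assume $\eta\ge1$, $B\ge2H$, $\max\{\eta,B,1/\zeta\}\le d^p$ and $\zeta\sqrt d\le1$. Write $\chi=\eta\zeta\sqrt d$, and assume $\chi\le d^{1/2-\gamma}$.

**(a)** Suboptimality at most $(\frac12+o(1))\eta H\zeta^2$ is attained with probability $1-o(1)$ using
$$\exp\!\big(O_{p,\gamma}(\log d+\chi^{2/3}\log^{1/3}d)\big)$$
calls. This is polynomial in $d$ when $\chi=O(\log d)$.

**(b)** Suppose $\chi/\log d\to\infty$. For an absolute constant $c>0$, every learner using at most
$$\exp\!\big(c\max\{\sqrt{\chi\log d},\ \chi^{2/3}\}\big)$$
calls has suboptimality at least $(1-o(1))H$, with probability $1-o(1)$, on some instance. This budget is superpolynomial in $d$.

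For example, let $H=d$ and $\eta=d^{10}$. At $\zeta=d^{-10.5}\log d$, polynomially many calls give suboptimality $O(d^{-10}\log^2d)$. At $\zeta=d^{-10.5}\log^2d$, they cannot guarantee any constant fraction of the optimal value.

**Remark 5.5 (Relation to Hong et al.).** We do not use the regret bounds of Hong et al. Their bandit bound has a dimension-free term $\eta T\zeta^2$ and is stated without a restriction on $\chi$, but some restriction is needed. Take the $N=q^3$ vectors in $\mathbb R^{q^2}$ given by quadratic polynomials in Appendix B.4. Use the class $\{a\mapsto\langle v_a,v_b\rangle\}_b$, the reward $\mathbf 1\{a=b\}$, a uniform reference policy, $\eta=2\log N$ and $T=\lfloor N/4\rfloor$. Then $\zeta\le2/q$, and their bound is $\widetilde O(q^2)$. Yet $J(\pi^*)\ge\frac12$ and $\mathbb EJ(\pi_t)\le t/N$ for uniform $b$, so the expected regret is $\Omega(q^3)$.

## 6 Conclusion

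With resets, approximating $Q^*$ alone suffices for sample-efficient KL-regularized RL with linear features exactly when $\eta\zeta\sqrt d=O(\log d)$, in the parameter range of Corollary 5.4. Below this threshold, misspecification costs only the unavoidable $\frac12\eta H\zeta^2$. Above it, it can cost almost the whole value. Remark B.7 shows that resets cannot be dropped.

Three limitations remain. The degree of our polynomial is large and depends on $p$. The exponents in Corollary 5.4 differ by up to $\log^{1/3}d$. Finally, the lower bound uses superpolynomially many actions, and we do not know whether the same total loss occurs at this threshold with few actions.

## A Notation

| Symbol | Meaning |
|---|---|
| $z,\ \xi$ | Normalized misspecification and label accuracy, with $\xi\le z\le1/100$ |
| $\kappa,\ \alpha$ | Coarse error bound and residual threshold |
| $\rho_g,\ P_g$ | Bellman residual of $g$ and transition operator of $\pi_g$ |
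| $n,\ K$ | Samples per average and nesting depth |
| $M=n^{5(K+1)}$ | Bound on the work of one probe |
| $p_0=\exp(-n^{1/7})$ | Error probability of one test |

## B Proofs

Sections B.1–B.3 use the normalized units of Section 4. Each of $H$, $\eta B$, $1/\xi$, $1/\beta_K$ and $\log(3\Gamma/\delta)$ is at most $e^{O(\Lambda)}$, with constants independent of $C$.

### B.1 Guarantees for `Test`

For any scores $g,g'$, we have $V(g';s)-V(g;s)=\log\mathbb E_{\pi_g}e^{g'-g}$. Jensen's inequality therefore gives

$$P_g(g'-g)\le\mathcal Tg'-\mathcal Tg\le\log P_ge^{g'-g}.\tag{3}$$

In particular, $D=Q^*-g$ satisfies

$$P_gD\le D-\rho_g\le\log P_ge^{D}.\tag{4}$$

**Lemma B.1 (Residual certificate).** Suppose $\|Q^*-g\|_\infty\le R$. Let $q$ be the probability that the $\pi_g$-trajectory from $x$ meets a later point with $|\rho_g|>2\alpha$. Then
$$|Q^*(x)-\mathcal Tg(x)|\le2H\alpha+qe^R.$$

*Proof.* Let $h$ be the stage of $x$. Let $\tau$ be the first later stage with $|\rho_g(x_\tau)|>2\alpha$, or $H+1$ if there is none. Put $X=\sum_{h<j<\tau}\rho_g(x_j)+D(x_\tau)$. Iterating each side of (4) up to $\tau$ yields
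$$\mathbb EX\le Q^*(x)-\mathcal Tg(x)\le\log\mathbb Ee^X.$$
The sum in $X$ has absolute value at most $2H\alpha$. The term $D(x_\tau)$ vanishes outside an event of probability $q$. Hence $\mathbb EX\ge-2H\alpha-qR$ and $\log\mathbb Ee^X\le2H\alpha+\log(1+qe^R)$. ∎

For $\beta>0$, define $\Psi_\beta g=g+G$, where $G$ is the score solving

$$(1+\beta)G=\rho_g+P_gG.\tag{5}$$

Thus $G(x_h)=\mathbb E^{\pi_g}\sum_{j=h}^H(1+\beta)^{-(j-h+1)}\rho_g(x_j)$, so step 2 of `Test` estimates $\Psi_{\beta_k}$.

**Lemma B.2 (One refinement step).** Suppose $\|Q^*-g\|_\infty\le t\le1$ and $\rho_g\ge-\beta$. Then $g'=\Psi_\beta g$ satisfies
$$\|Q^*-g'\|_\infty\le\min\{t,\ t^2/2+H\beta\},\qquad \rho_{g'}\ge-2t\beta.$$

*Proof.* Write $P=P_g$, $\rho=\rho_g$ and $D'=Q^*-g'=D-G$. By (4) and (5),
$$(1+\beta)D'\ge PD'+\beta D\ge PD'-\beta t.$$
Backward induction gives $D'\ge-\min\{t,H\beta t\}$.

For the upper bound, let $Z=e^{D-t}\le1$. By (4), $Z(1-\rho)\le Ze^{-\rho}\le PZ$. Since $\rho+\beta\ge0$,
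$$(1+\beta)Z\le PZ+(\rho+\beta)Z\le PZ+\rho+\beta.$$
Subtracting (5) shows that $Y=Z-G$ satisfies $(1+\beta)Y\le PY+\beta$. Its terminal value is $e^{-t}$, so backward induction gives $Y\le\min\{1,e^{-t}+H\beta\}$.

The function $y\mapsto y-e^{y-t}$ is at most $t-1$. Therefore
$$D'=(D-Z)+Y\le t-1+Y\le\min\{t,\ t^2/2+H\beta\}.$$

Finally, (3) and (5) give $\rho_{g'}\ge\rho+PG-G=\beta G$, and $G=D-D'\ge-2t$. ∎

**Lemma B.3 (Soundness and success).** `Test` makes at most $M$ simulator calls and reads $f$ at most $M$ times. Suppose the scores $u,f$ are within $\kappa$ of $Q^*$. Then:

1. The probability that it returns a number farther than $\xi$ from $Q^*(x)$ is at most $p_0$.
2. If also $\|f-Q^*\|_\infty\le3z$, the probability that it fails is at most $p_0$.

*Proof.* One call to $\bar g_{k+1}$ makes at most $4Hn^3$ calls to $\bar g_k$, along with $O(Hn^2)$ further simulator calls and averages. Steps 3–4 obey the same bounds in terms of $\bar g_K$. Thus $M$ bounds the numbers of simulator calls, reads and averages.

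*Step 1: an idealized run.* Put $\nu=n^{-1/3}$. At every level, replace an average by its conditional mean whenever the two differ by more than $\nu$.

Given its input, each average has i.i.d. summands bounded by $e^{O(\Lambda+\kappa)}$. For large $C$, Hoeffding's inequality bounds the probability of each replacement by $\exp(-n^{1/6})$. Since $\log M=O(\log^2n)$, the real and idealized runs coincide with probability at least $1-p_0/2$. We analyze the idealized run.

*Step 2: the functions being evaluated.* Let $g_0=f$, and let $g_{k+1}(x)$ be the clipped mean of the summand in step 2 of `Test`. These are deterministic scores, and $\bar g_k$ is always within $\nu$ of $g_k$. Clipping ensures $\|g_k-Q^*\|_\infty\le4\kappa$, and hence $|\rho_{g_k}|\le8\kappa$.

The average inside $\bar V$ and its mean are both at least $e^{-3\kappa}$. So $\bar V$, $\bar{\mathcal T}$ and $\bar\rho$ are within $(3+e^{3\kappa})\nu$ of their counterparts for $g_k$.

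The law of an accepted action is within a factor $e^{\pm2\nu}$ of $\pi_{g_k}$. All $n$ proposals are rejected with probability at most $\exp(-ne^{-6\kappa})\le\nu$. A rollout is therefore within $3H\nu$ in total variation of a $\pi_{g_k}$-trajectory.

Put $\omega=60H^2e^{3\kappa}\nu$. All these errors are at most $\omega$. Before clipping, $g_{k+1}$ differs from $\Psi_{\beta_k}g_k$ by at most
$$\nu+H(3+e^{3\kappa})\nu+48\kappa H^2\nu\le\omega.$$
For large $C$,

$$\omega\le\min\{z\beta_K/2,\ \xi e^{-4\kappa}/(16H)\}.\tag{6}$$

*Step 3: soundness.* Apply Lemma B.1 to $g_K$ with $R=4\kappa$. If $q\le\xi e^{-4\kappa}/4$, any returned number has error at most $\xi/4+\xi/4+\omega\le\xi$.

Otherwise, each rollout meets a point with $|\rho_{g_K}|>2\alpha$ with probability at least $q-\omega\ge q/2$. Such a point causes failure, because $\omega\le\alpha/2$. All $n$ rollouts miss these points with probability at most $e^{-nq/2}\le p_0/2$.

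*Step 4: success.* Let $t_k=\|g_k-Q^*\|_\infty$. We claim that, for $k\le K$,
$$t_k\le3z+k\omega\le4z,\qquad \rho_{g_k}\ge-\beta_k,\qquad t_k\le H\beta_k/z.$$
Here $K\omega\le z$ follows from (6) and $K\beta_K\le1$. The claim holds at $k=0$, because $|\rho_f|\le6z\le1$.

Assume it holds at $k<K$. By Lemma B.2, the unclipped next function is within $t_k+\omega\le4z$ of $Q^*$, so clipping has no effect. The same lemma and (6) give
$$\rho_{g_{k+1}}\ge-8z\beta_k-2\omega\ge-\beta_{k+1},$$
$$t_{k+1}\le2zt_k+H\beta_k+\omega\le4H\beta_k\le H\beta_{k+1}/z.$$
This proves the claim. Hence $|\rho_{g_K}|\le2t_K\le\alpha/2$, and the idealized run never fails. ∎

### B.2 Proof of Theorem 5.1

Call a label $(x,y)$ *accurate* if $|y-Q^*(x)|\le\xi$. Call a point *wrong* if $|\widehat Q(x)-Q^*(x)|>z+2\xi$. While all recorded labels are accurate, every $f_h^\dagger$ survives. In that case $|\widehat Q-Q^*|\le\eta\Delta+z\le\kappa$ at every state that is not uncertain.

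**Lemma B.4 (Blame is justified).** Condition on a history in which all recorded labels are accurate. With probability at least $1-2p_0$, `Probe`$(x)$ returns either an accurate label or a blame set containing a wrong or uncertain point.

*Proof.* Let $u$ equal $Q^*$ at uncertain states and $\widehat Q$ elsewhere. Let $f$ equal $Q^*$ at wrong points and $u$ elsewhere. Then $\|u-Q^*\|_\infty\le\kappa$ and $\|f-Q^*\|_\infty\le3z$.

Run `Probe`$(x)$, `Test`$(x;u,u)$ and `Test`$(x;u,f)$ with the same randomness. These procedures access their scores only at states produced by the simulator. If `Probe` meets an uncertain state, the conclusion holds. Otherwise its run coincides with `Test`$(x;u,u)$. If it also reads no wrong point through $\bar g_0$, its run coincides with `Test`$(x;u,f)$.

So an inaccurate label requires the event in Lemma B.3(1) for the first test. An unjustified blame set requires the event in Lemma B.3(2) for the second. ∎

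Call an interval of the execution *productive* if it records a label $(x,y)$ such that, at the start of the interval, either $x$ was uncertain or $|\widehat Q(x)-y|>z+\xi$.

**Lemma B.5 (Progress).** While all recorded labels are accurate, any family of disjoint productive intervals has at most $\Gamma-1$ members.

*Proof.* Choose one witnessing label from each interval, and fix a stage $h$.

If $|\widehat Q(x)-y|>z+\xi$, all functions on one side of the median are deleted. The version space at least halves during that interval. This happens at most $\log_2|\mathcal R_h|$ times.

Any two survivors differ by at most $2(z+\xi)\le4z$ at every previously labelled point. So the uncertain witnesses, in time order, form a sequence as in Definition 4.1. There are at most $\dim_h(\Delta)$ of them. Summing over $h$ proves the lemma. ∎

**Sample complexity.** Suppose the probes satisfy the conclusion of Lemma B.4. Call a pass through all three steps of `Label` a *descent*. The version spaces do not change until its last step. The earliest stage in $S$ strictly increases at each replacement, so a descent uses at most $1+HM$ probes.

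The final blame set contains a wrong or uncertain point, and that point receives an accurate label. Every descent is therefore productive. Every round of `Learn` that does not return is also productive.

Apply Lemma B.5 separately to descents and to rounds. There are at most $\Gamma-1$ descents and at most $\Gamma$ rounds. Each round calls `Label` at most $2Hn$ times, and each such call has one probe outside its descents. The algorithm thus stops within $4\Gamma HM$ probes.

By Lemma B.4 and a union bound, the first $4\Gamma HM$ probes all behave as supposed except with probability $8\Gamma HMp_0$. This is at most $\delta/2$ for large $C$. The number of simulator calls is $O(\Gamma HM^2)$, which gives (2). The same argument covers a single call to `Label`.

**Suboptimality.** In a given round, let $q$ be the probability that a $\pi_F$-episode meets an uncertain state or a wrong point, both defined at the start of the round. With accurate labels, the round cannot return if a sampled episode does so. Hence the returned policy has $q\le n^{-1/2}$, except with probability $\Gamma e^{-\sqrt n}\le\delta/2$.

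Put $D=Q^*-F$. At every state,
$$\mathrm{KL}(\pi_F\|\pi^*)=\log\mathbb E_{\pi_F}e^D-\mathbb E_{\pi_F}D\le4\eta B.$$

At a state that is not uncertain, $|D|\le\kappa$. Let $w$ be the $\pi_F$-probability of the wrong points there, and let $\bar D$ be $D$ clipped to $\pm(z+2\xi)$. Then
$$\mathbb Ee^D\le\mathbb Ee^{\bar D}+we^\kappa,\qquad \mathbb Ee^{\bar D}\ge e^{-1},\qquad \mathbb ED\ge\mathbb E\bar D-w\kappa.$$
Hoeffding's lemma applied to $\bar D$ gives
$$\mathrm{KL}(\pi_F\|\pi^*)\le\tfrac12(z+2\xi)^2+2we^{\kappa+1}.$$

By (1), the normalized suboptimality is at most
$$\tfrac12H(z+2\xi)^2+Hq\,(4\eta B+2e^{\kappa+1})\le\tfrac12Hz^2+4z\eta\varepsilon+\tfrac12\eta\varepsilon$$
for large $C$. Dividing by $\eta$ completes the proof. ∎

### B.3 Proof of Theorem 5.3

The actions are $[N]$. States are action histories, and action $a$ leads from $s$ to $sa$, until the episode ends. Write $\ell=\log N$ and $c(a,b)=\langle v_a,v_b\rangle$. For $0\le h\le H$, put
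$$\sigma_h=\min\{\eta,\ 4\ell\,(6\mu)^{-(H-h)}\}.$$
These numbers are nonincreasing, and $\sigma_H=4\ell$. Since $\ell+1\le\sigma_h/2$ and $3\mu\sigma_{h-1}\le\sigma_h/2$,

$$\ell+1+3\mu\sigma_{h-1}\le\sigma_h.\tag{7}$$

Define $m_h=\sigma_h-\ell-\mu\sigma_{h-1}\in[0,\eta]$ and $o_h=\sum_{j=h}^Hm_j$, with $o_{H+1}=0$.

**Step 1: reward sizes.** We construct vectors $w_s,y_s\in\mathbb R^N$ by forward induction, starting from $y_\varnothing=0$. At a stage-$h$ state with $\|y_s\|_\infty\le\mu\sigma_{h-1}$, we seek $w_s\in[0,\sigma_h]^N$ such that

$$\log\frac1N\sum_ae^{w_s(a)c(a,b)}=m_h+y_s(b)\qquad\text{for every }b\in[N].\tag{8}$$

Consider the map on $[0,\sigma_h]^N$ given by
$$\Phi(w)(b)=\log\Big(e^{\ell+m_h+y_s(b)}-\sum_{a\ne b}e^{w(a)c(a,b)}\Big).$$
The first exponent lies in $[\sigma_h-2\mu\sigma_{h-1},\sigma_h]$. The sum is at most $e^{\ell+\mu\sigma_h}$, which by (7) is at most $1/e$ times the first term. Thus $\Phi$ is continuous, and its coordinates lie in
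$$[\sigma_h-2\mu\sigma_{h-1}-1,\ \sigma_h]\subseteq[0,\sigma_h].\tag{9}$$

Brouwer's theorem gives a fixed point $w_s$. It solves (8) because $c(b,b)=1$. Now set
$$y_{sa}(b)=w_s(a)\,c(a,b)\,\mathbf 1\{a\ne b\}.$$
Then $\|y_{sa}\|_\infty\le\mu\sigma_h$, so the induction continues.

**Step 2: approximate realizability.** Instance $b$ has the deterministic reward $r^b(s,a)=w_s(a)\mathbf 1\{a=b\}\in[0,\eta]$. At stage $h$, define
$$F^b(s,a)=o_{h+1}+w_s(a)c(a,b).$$
By (8), $V(F^b;s)=o_h+y_s(b)$. For $h<H$ it follows that
$$\mathcal TF^b(s,a)=r^b(s,a)+o_{h+1}+y_{sa}(b)=F^b(s,a).$$
At stage $H$, we have $|F^b-r^b|\le\mu\sigma_H=4\mu\ell\le\eta\zeta$. Nonexpansiveness then gives $\|F^b-Q^*\|_\infty\le\eta\zeta$ at every stage.

In the original units, $F^b/\eta=\langle\phi,\theta_h\rangle$, where
$$\phi(s,a)=2^{-1/2}\big(1,\ w_s(a)v_a/\eta\big),\qquad \theta_h=2^{1/2}\big(o_{h+1}/\eta,\ v_b\big).$$
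The features do not depend on $b$. Also $\|\phi\|_2\le1$ and $\|\theta_h\|_2\le2H$. This proves part 1.

**Step 3: the optimal value.** For $h\le H-H_0$, we have $\sigma_h=\sigma_{h-1}=\eta$. By (9), playing $b$ at such a stage earns at least $\eta(1-2\mu)-1$, at KL cost $\ell\ge1$. Following the reference policy afterwards has nonnegative value. This proves part 2.

**Step 4: the learner's value.** Draw $b$ uniformly, and couple the learner with its run on the same MDP with all rewards zero. The runs agree unless that run queries action $b$, which has probability at most $T/N$.

The policy output by the zero-reward run is independent of $b$, as are the transitions. It therefore plays $b$ an expected $H/N$ times. In the original units, $\max\{J(\pi),0\}$ is at most the expected number of plays of $b$, which is at most $H$. Averaging over $b$ proves part 3. ∎

### B.4 Proof of Corollary 5.4

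We return to the original units.

**Lemma B.6 (Linear classes).** Let $d\ge2$ and let $k\le d$ be a positive integer. Every subclass of the linear class satisfies
$$\dim_h\big(24\zeta\sqrt{d/k}\big)\le2k(6d/k)^k\log_2(2+B/\zeta).$$

*Proof.* Take a sequence $x_1,\dots,x_m$ as in Definition 4.1, with witnessing parameter differences $w_i$. Then $\|w_i\|_2\le2B$.

Work in the space of symmetric $k$-tensors, which has dimension $d_k=\binom{d+k-1}{k}\le(6d/k)^k$. Put
$$\psi_i=\big(\phi(x_i)/(4\zeta)\big)^{\otimes k},\qquad \Sigma_0=(2B)^{-2k}I,\qquad \Sigma_i=(1-1/d_k)\Sigma_{i-1}+\psi_i\psi_i^\top/d_k.$$

The matrix $\Sigma_{i-1}$ is a convex combination of $\Sigma_0$ and the matrices $\psi_j\psi_j^\top$ with $j<i$. Hence $\|w_i^{\otimes k}\|_{\Sigma_{i-1}}\le1$. On the other hand,
$$\langle w_i^{\otimes k},\psi_i\rangle^2>(36d/k)^k\ge6d_k.$$
By Cauchy–Schwarz, $\psi_i^\top\Sigma_{i-1}^{-1}\psi_i>6d_k$. The matrix determinant lemma gives
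$$\det\Sigma_i/\det\Sigma_{i-1}\ge6(1-1/d_k)^{d_k-1}>2.$$

Finally, $\Sigma_m\preceq\max\{(2B)^{-2k},(4\zeta)^{-2k}\}I$. Therefore $2^m\le(2+B/\zeta)^{2kd_k}$. ∎

**Part (a).** Replace the parameter ball by a $(\zeta/d)$-net. The resulting classes have $\log|\mathcal R_h|=O_p(d\log d)$ and misspecification $\zeta'=(1+1/d)\zeta$. Apply Theorem 5.1 and Lemma B.6 at level $\zeta'$, with
$$\varepsilon=\eta\zeta^2/d,\qquad \delta=1/d,\qquad k=\big\lceil(\chi/\log d)^{2/3}\big\rceil,\qquad \Delta=24\zeta'\sqrt{d/k}.$$
Then $\Lambda=O_p(\log d)$ and $\eta\zeta'\le2d^{-\gamma}$, so $\Lambda/\log(1/(\eta\zeta'))=O_{p,\gamma}(1)$. The logarithm of (2) is
$$O_{p,\gamma}\big(k\log d+\chi/\sqrt k\big)=O_{p,\gamma}\big(\log d+\chi^{2/3}\log^{1/3}d\big).$$
The suboptimality is at most $\frac12\eta H\zeta'^2+\varepsilon=(\frac12+o(1))\eta H\zeta^2$.

**Part (b).** We use two families of vectors.

The first is that of DeVore (2007). Choose a prime $q\in[\sqrt d/3,\sqrt{d-1}]$. Take the normalized indicator vectors in $\mathbb R^{q^2}$ of the graphs of polynomials of degree at most $k<q$ over $\mathbb F_q$. Two graphs share at most $k$ points, so $N=q^{k+1}$ and $\mu=k/q$. With $k=\lfloor\frac14\sqrt{\chi/\log d}\rfloor$,
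$$\log N=\Theta\big(\sqrt{\chi\log d}\big),\qquad 4\mu\log N\le12k^2\log d/\sqrt d\le\eta\zeta.$$

The second consists of $N=\lfloor\exp(\chi^{2/3}/6)\rfloor$ normalized random sign vectors in $\mathbb R^{d-1}$. By Hoeffding's inequality and a union bound, some choice satisfies the inner-product condition with $\mu=\sqrt{4\log N/(d-1)}$. Then
$$4\mu\log N\le4\sqrt8\cdot6^{-3/2}\chi/\sqrt d\le\eta\zeta.$$

In both cases $\mu=O(d^{-1/4})$, so $H_0=O_p(1)$. Also $\log N=o(\chi)$ and $\chi\le\eta$. Theorem 5.3 therefore gives $J(\pi^*)\ge(1-o(1))H$. For $T\le\sqrt N$, its part 3 and Markov's inequality give $J(\widehat\pi)\le o(H)$ with probability $1-o(1)$. Using the larger family proves the claim. ∎

**Remark B.7 (Resets are necessary).** A termination device of Wang et al. (2021) makes the construction hard without resets, even at $\zeta=0$. Use the polynomial family, for which $c(a,b)\ge0$, and change Section B.3 as follows.

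- Divert each transition, with probability $\frac12$, to an absorbing state with zero rewards and features.
- Set $\sigma_h=\eta$ and $m_h=\eta-\ell-2\mu\eta$, and double $y_{sa}$.
- Set $o_h=o_{h+1}/2+m_h$ and $F^b(s,a)=o_{h+1}/2+w_s(a)c(a,b)$.
- Pay the reward $F^b$ at stage $H$.

Since $\ell+1+5\mu\eta\le\eta$, the fixed-point argument still applies, and now $Q^*=F^b$ exactly. In the original units, the optimal value is at least $1-4\mu-2\ell/\eta\ge1/6$. A learner sees only zero rewards until it plays $b$ or survives to stage $H$. It therefore needs $\Omega(\min\{N/H,2^H\})$ episodes to obtain a constant fraction of this value.
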